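# Unbounded multiplicity of the optimal buckling load in plate optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal structures often have several simultaneous buckling modes. We give a condition on the data, involving no symmetry, under which their number tends to infinity with the slenderness. The structure is a clamped plate of arbitrary shape on an elastic foundation, under a smooth prestress that does not depend on the design. The bending and foundation stiffnesses are affine in a bounded design field of given volume, and the limiting design is assumed to stay below the upper bound. Let $k/h$ be the locally critical wave vector. If $\operatorname{curl}k\neq0$ at one point where the limiting design exceeds the lower bound, then for small $h$ every optimal design has multiplicity at least a constant times $\log(1/h)$. The same holds on all sufficiently fine meshes. Asymptotically at least $(\pi h)^{-1}\int|\operatorname{curl}k|$ buckling loads, the integral being taken over such points, lie within $o(h)$ of the critical one. When only the foundation is designed, $|\operatorname{curl}k|/(\pi h)$ is the exact asymptotic density of these modes near such points.

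**Keywords** Maximum eigenvalue · Multiplicity · Structural optimization · Buckling · Landau levels

## 1 Introduction

Maximizing a buckling load amounts to minimizing the largest eigenvalue of a symmetric pencil, and optimal designs tend to make this eigenvalue multiple. The clamped column of Olhoff and Rasmussen (1977) has two modes (see also Cox and Overton 1992; Seyranian et al. 1994). Clusters of eigenvalues are a standard difficulty in topology optimization (Ferrari and Sigmund 2019), where Prabha and Kumar (2026) recently found three and four modes numerically in two benchmark problems. The number decides how many modes an algorithm must follow, and how many can interact after buckling (Thompson 1972).

The general lower bounds on the multiplicity come from counting dimensions. Building on Pataki (1998), Thore (2016) showed that the eigenvalue is multiple at an extreme optimal solution with more non-zero design variables than the order of the matrix. He noted that this cannot in general be checked beforehand, and asked for results that dispense with extremality, treat generalized eigenvalues directly, and allow upper bounds on the variables. Large optimal ranks are known for the Max-Cut relaxation of special and random graphs (Bhardwaj and Narayanan 2026), but those arguments do not apply to an elastic body.

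Here we identify a geometric cause of coalescence that can be read off from the load. We consider a clamped plate on a Winkler foundation under a given prestress. The design enters the two stiffnesses affinely, and the volume is small enough that the limiting design does not reach the upper bound. When the plate is slender, the prestress selects at each point a wave vector $k/h$, where $h$ is small. A single wave can follow this field only if $k$ is a gradient. The optimality conditions, however, require the modes together to have constant energy density wherever the design is between its bounds. We show that if $\operatorname{curl}k\ne0$ there, no bounded number of modes can achieve this.

The main result is Theorem 1, which bounds the multiplicity at every optimal design from below by a constant times $\log(1/h)$. Theorem 2 transfers the bound to fine discretizations. Theorem 3 shows that at least of order $1/h$ modes are nearly critical, with an explicit constant. That constant is locally exact when the bending stiffness is fixed.

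Several ideas are borrowed. The analogy between $\operatorname{curl}k$ and a magnetic field goes back to de Gennes (1972) for smectics, and the smectic picture was applied to wrinkles by Aharoni et al. (2017) and Tovkach et al. (2020). The factorization in Section 3.2 is an explicit instance of the lower bounds of Melin (1971). Lemma 1 is a quantitative form of the rigidity argument of Calabi (1953), and counting with coherent states follows Berezin (1972). What is new is that optimality forces the buckling modes into a lowest Landau level, and the conclusions drawn from this.

## 2 Notation and basic facts

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with points $y$. The norms of $L^2$ and $L^1$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $\|u\|_h^2=\sum_{i=0}^2\|h^i\nabla^iu\|^2$. We write $f\lesssim g$ if $f\le Cg$ for small $h$, with $C$ independent of $h$ and of the optimal design. Quadratic expressions are extended to complex functions as Hermitian forms, and to vector-valued functions by summing over the components. We put $D=-i\nabla$ and let $J$ be the counterclockwise rotation by $\pi/2$. We fix an even smooth function $\kappa:\mathbb R^2\to[0,1]$ that equals $1$ on the unit disc and is supported in the disc of radius $2$.

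On $L^2(\mathbb C)$, with variable $t$, let $A=\partial_{\bar t}+t/2$. Its kernel is the Bargmann–Fock space, or lowest Landau level,
$$\mathcal F=\{f(t)e^{-|t|^2/2}\in L^2\mid f\text{ entire}\}.$$
We use the following standard facts (Avron et al. 1978; Folland 1989).

- The Landau operator $A^*A$ is essentially self-adjoint on $C_c^\infty$, with spectrum $\{0,1,2,\dots\}$. Hence $\operatorname{dist}(F,\mathcal F)\le\|AF\|$, and $A^*A\,C_c^\infty$ is dense in $\mathcal F^\perp$.
- The integral kernel of the orthogonal projection $\Pi$ onto $\mathcal F$ equals $1/\pi$ on the diagonal.
- $\mathcal F$ is invariant under the translations $F\mapsto e^{i\operatorname{Im}(\bar t_0t)}F(t-t_0)$.

The first lemma says that few functions in $\mathcal F$ cannot have nearly constant total density.

**Lemma 1** *Let $F\in\mathcal F^p$ satisfy $\int_{|t|<R}\big||F|^2-1\big|\le C_0R$. If $R$ is large enough, depending only on $C_0$, then $p\ge(\log R)/300$.*

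*Proof* Let $\ell^2=(\log R)/10$. The disc contains $\gtrsim R^2/\ell^2$ disjoint discs of radius $3\ell$, so on one of them the integral is $\lesssim\ell^2/R$. After a translation its centre is $0$. Cauchy's estimates, applied to translates of $F$, bound $|F|$ and $\nabla|F|^2$ on $|t|\le2\ell+1$, independently of $p$. It follows that
$$\big||F|^2-1\big|\le C(\ell^2/R)^{1/3}\le R^{-1/4}\quad\text{for }|t|\le2\ell .$$

Take two points of modulus at most $\ell/3$ and write them as $t_\pm=m\pm ide$, with $|e|=1$ and $0\le d\le\ell/3$. With $F_j=f_je^{-|t|^2/2}$, the function
$$g(z)=e^{-(m+ze)(\bar m+z\bar e)}\sum_jf_j(m+ze)\overline{f_j(m+\bar ze)}$$
is entire. It equals $|F(m+ze)|^2$ for real $z$, and
$$|g(z)|=e^{2(\operatorname{Im}z)^2}\,|\langle F(m+ze),F(m+\bar ze)\rangle|.$$
On the upper half-disc of radius $\ell$ we therefore have $|g-1|\lesssim R^{1/5}$, and on its diameter $|g-1|\le R^{-1/4}$. The harmonic measure of the diameter seen from $id$ is $1-\frac4\pi\arctan(d/\ell)>\frac12$. The two-constants theorem gives $|g(id)-1|\lesssim R^{-1/40}$, so
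$$|\langle F(t_+),F(t_-)\rangle|=(1+o(1))\,e^{-|t_+-t_-|^2/2}.$$
The Gram matrix of the vectors $F(t)\in\mathbb C^p$ with $t\in3\mathbb Z+3i\mathbb Z$ and $|t|\le\ell/3$ is thus strictly diagonally dominant. Hence $p$ is at least the number of these points, which is $(\pi/810+o(1))\log R$. $\square$

## 3 The continuum case

Fix a Poisson ratio $\nu\in(-1,1)$ and put
$$M(u)=h^2[(1-\nu)\nabla^2u+\nu\Delta u\,I],\qquad W(u)=M(u):h^2\nabla^2\bar u .$$
The stiffness and geometric stiffness forms on $H^2_0(\Omega)$ are
$$K_x(u)=\int_\Omega a(x)W(u)+c(x)|u|^2,\qquad G(u)=2h^2\int_\Omega N\nabla u\cdot\nabla\bar u .$$
The prestress $N$ is a symmetric matrix field, smooth on $\bar\Omega$, with compression counted as positive. The functions $a$ and $c$ are affine, non-decreasing and positive on $[x_-,x_+]$, and not both constant. Constant $a$ corresponds to the design of the foundation, and constant $c$ to the sizing of the faces of a sandwich plate. Letting $h\to0$ is the same as enlarging the plate by the factor $1/h$.

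Let $\lambda_1(x)\ge\lambda_2(x)\ge\dots$ be the positive eigenvalues of $G$ relative to $K_x$. They are the reciprocals of the buckling load factors. Consider the problem
$$\min_{x\in\mathcal X}\lambda_1(x),\qquad\mathcal X=\Big\{x\in L^\infty(\Omega)\ \Big|\ x_-\le x\le x_+,\ \int_\Omega x=V\Big\}.\tag{1}$$

Let $\sigma_1\ge\sigma_2$ be the eigenvalues of $N$, and let $e_1$ be a unit eigenvector for $\sigma_1$. At unit load, a wave $e^{i\xi\cdot y/h}$ has energy density $a|\xi|^4-2N\xi\cdot\xi+c$. This is non-negative for all $\xi$ exactly when $\sqrt{ac}\ge\sigma_1$. The lightest locally stable design, which we call the *limiting design*, is therefore
$$x_0(y)=\min\{x\ge x_-\mid\sqrt{a(x)c(x)}\ge\sigma_1(y)\}.$$
We assume throughout that
$$\int_\Omega x_0=V>x_-|\Omega|,\qquad\max_{\bar\Omega}x_0<x_+ .\tag{2}$$
The equality is a normalization of the size of $N$.

Where $x_0>x_-$ and $\sigma_1>\sigma_2$, the energy density of the design $x_0$ vanishes exactly at $\xi=\pm k$, where
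$$k=\big(c(x_0)/a(x_0)\big)^{1/4}e_1 .$$
Define the open set
$$\Omega_*=\{y\in\Omega\mid x_0>x_-,\ \sigma_1>\sigma_2,\ \operatorname{curl}k\ne0\}.$$
It is computed directly from the data. On $\Omega_*$ we choose the sign of $e_1$ so that $B=\partial_1k_2-\partial_2k_1>0$. Then $k$, $e_1$ and $e_2=Je_1$ are smooth on $\Omega_*$.

### 3.1 Optimality conditions

The density $\rho(u)=a'W(u)+c'|u|^2$ satisfies $K_{\tilde x}(u)-K_x(u)=\int(\tilde x-x)\rho(u)$. For a solution $x$ of (1), let $\mu=1/\lambda_1(x)$ and $Q=K_x-\mu G$. Then $Q\ge0$, and $\operatorname{mult}(\lambda_1(x))=\dim\ker Q$. We call a real $U=(u_1,\dots,u_p)\ne0$ a *certificate* if all $u_i\in\ker Q$ and
$$\int(\tilde x-x)\rho(U)\le0\quad\text{for all }\tilde x\in\mathcal X.\tag{3}$$

**Lemma 2** *Problem (1) has a solution, and every solution $x$ has a certificate with $p\le\operatorname{mult}(\lambda_1(x))$. Moreover $\mu\to1$ as $h\to0$. For small $h$ every certificate can be scaled so that, almost everywhere,*
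$$\rho(U)\le1\text{ where }x<x_+,\qquad\rho(U)\ge1\text{ where }x>x_-,\qquad\text{and}\quad\|U\|_h\lesssim1.\tag{4}$$

*Proof* The set $\mathcal X$ is weak-$*$ compact and $\lambda_1=\sup G/K_x$ is lower semi-continuous, so a solution exists.

The convex hull of $\{\rho(u)\mid u\in\ker Q,\ K_x(u)=1\}$ is compact and finite-dimensional. By diagonalization, each of its elements is $\rho(U)$ for some $U$ with at most $\dim\ker Q$ components. If none satisfied (3), the minimax theorem would give $\tilde x\in\mathcal X$ with $K_{\tilde x}-K_x$ positive definite on $\ker Q$. Since $Q$ is coercive on a complement of its kernel, $Q+t(K_{\tilde x}-K_x)$ would be coercive for small $t>0$. This contradicts optimality.

For smooth real coefficients $a,b,n$, let $Z=h^2\Delta+hb\cdot\nabla+n$ and $S(b)=\nabla b+\nabla b^{\mathsf T}-(\operatorname{div}b)I$. Expanding the square and integrating by parts gives, for real $u\in H_0^2$,
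$$\begin{aligned}\int a(Zu)^2={}&\int aW(u)-h^2\int\big[a(2nI-b\otimes b)+hS(ab)\big]\nabla u\cdot\nabla u\\&+\int\big[an^2-h\operatorname{div}(anb)\big]u^2+O(h^2)\|u\|_h^2 .\end{aligned}\tag{5}$$
The remainder is $h^2\int\Delta(an)u^2-(1-\nu)h^4\int\operatorname{cof}(\nabla^2a)\nabla u\cdot\nabla u$.

Take $b=0$ and $n=\sqrt{c/a}$. For every smooth $\tilde x$ with values in $[x_-,x_+]$, and by uniform approximation for every continuous one, we get
$$2h^2\int\sqrt{a(\tilde x)c(\tilde x)}\,|\nabla u|^2\le(1+o(1))K_{\tilde x}(u).\tag{6}$$
The choice $\tilde x=x_0$ shows that $\liminf\mu\ge1$.

Suppose that $\mu\ge\mu_1>1$ along a sequence $h\to0$, and let $x_\infty$ be a weak-$*$ limit point of the solutions. Testing $K_x-\mu_1G\ge0$ with $\phi e^{i\xi\cdot y/h}$, $\phi\in C_c^\infty$, gives $\sqrt{a(x_\infty)c(x_\infty)}\ge\mu_1\sigma_1$ almost everywhere. Then $\int x_\infty>\int x_0=V$, which is impossible. Hence $\mu\to1$.

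By (3) there is $\gamma\ge0$ with $\rho(U)\le\gamma$ where $x<x_+$ and $\rho(U)\ge\gamma$ where $x>x_-$. By (2), and (6) with $\tilde x\equiv x_+$,
$$\|U\|_h^2\lesssim K_{x_+}(U)-\mu G(U)=\int(x_+-x)\rho(U)\lesssim\gamma .$$
So $\gamma>0$, and we scale $U$ to make $\gamma=1$. $\square$

In the proofs of Lemma 3 and Theorems 1 and 3 we replace $N$ by $\mu N$, so that $Q=K_x-G$, and recompute $x_0$, $k$ and $B$ accordingly. On compact subsets of $\Omega_*$ the new fields converge to the old ones with all derivatives, so no estimate or limit is affected.

We also need a localization formula of IMS type (Cycon et al. 1987). For a smooth bounded function $m$, let $[m]=h\|\nabla m\|_\infty+h^2\|\nabla^2m\|_\infty$. If $m$ is real, then
$$|Q(mu)-\operatorname{Re}Q(u,m^2u)|\lesssim[m]^2\|u\|_h^2 .\tag{7}$$
Indeed, if $\nabla^2(mu)=m\nabla^2u+T$, then $\nabla^2(m^2u)=m^2\nabla^2u+2mT+2u\nabla m\otimes\nabla m$. The terms linear in $T$ cancel pointwise, so no regularity of $x$ is needed. The form $G$ contributes $2h^2\int(N\nabla m\cdot\nabla m)|u|^2$.

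### 3.2 Factorization of the energy

We work on a neighbourhood of a fixed compact subset of $\Omega_*$. Put
$$\beta=\Big(\frac{\sigma_1-\sigma_2}{2\sigma_1}\Big)^{1/2},\qquad n_0=|k|^2,\qquad b_0=-2\beta Jk .$$
The map
$$(x,n,b)\mapsto\big(a(x)(2nI-b\otimes b),\ a(x)n^2-c(x)\big)$$
sends $(x_0,n_0,b_0)$ to $(2N,0)$ and has a smooth local inverse. To see this, note that the spectral decomposition of the matrix determines $an$ and $\sqrt a\,b$. The scalar $(an)^2/a(x)-c(x)$ then determines $x$, since for fixed $an$ its derivative is negative.

With $a_0=a(x_0)$, define $(x^\sharp,n,b)$ as the preimage of $\big(2N-hS(a_0b_0),\ h\operatorname{div}(a_0n_0b_0)\big)$. It differs from $(x_0,n_0,b_0)$ by $O(h)$ with all derivatives. From now on $Z$ has these coefficients. With $\delta=x-x^\sharp$, identity (5) gives
$$Q(u)=\int a(x^\sharp)|Zu|^2+\int\delta\rho(u)+O(h^2)\|u\|_h^2\tag{8}$$
for $u$ supported in the compact set.

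The principal symbol of $Z$ is
$$\zeta(y,\xi)=|k|^2-|\xi|^2+ib_0\cdot\xi=-w\cdot(\xi-k)-|\xi-k|^2,\qquad w=2(k+i\beta Jk).$$
It vanishes only at $\xi=\pm k$, and $|\zeta|\gtrsim\min|\xi\mp k|$.

Near a point $z\in\Omega_*$ we use the variables
$$\tau=\sqrt h,\qquad s=\frac{y-z}\tau,\qquad t=\sqrt{B/2}\,\big(\beta^{1/2}s\cdot e_1+i\beta^{-1/2}s\cdot e_2\big),$$
with all coefficients frozen at $z$. Write the matrix $\nabla k=(\partial_jk_i)$ as $\Sigma+\frac B2J$ with $\Sigma$ symmetric, and set
$$E_zF=\Big(\frac B{2\pi h}\Big)^{1/2}e^{i\Phi}F(t),\qquad\Phi=\frac{k\cdot s}\tau+\frac12\Sigma s\cdot s .$$
Then $\|E_zF\|_{L^2(dy)}^2=\|F\|^2/\pi$. In coordinates along $e_1,e_2$,
$$w\cdot(D_s-\tfrac B2Js)=-2i|k|\big[\partial_{s_1}+i\beta\partial_{s_2}+\tfrac B2(\beta s_1+is_2)\big].$$
Consequently
$$w\cdot\big(D_s-k/\tau-(\nabla k)s\big)E_zF=\alpha_zE_zAF,\qquad\alpha_z=-4i|k|\sqrt{B\beta/2}.\tag{9}$$
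The operator on the left is $-1/\tau$ times the linearization of $Z$ at $(z,k)$. For a smooth cutoff $f$ and a Schwartz function $F$, Taylor's formula therefore gives
$$Z(fE_zF)=-\tau\alpha_zfE_zAF+hE_z\tilde F,\tag{10}$$
with $\tilde F$ bounded in the Schwartz space. The same holds for $Z^*$ with $\bar\alpha_zA^*$ in place of $\alpha_zA$.

Given a real $\chi\in C_c^\infty(\Omega_*)$, choose $0\le\theta\in C_c^\infty(\Omega_*)$ equal to $1$ near $\operatorname{supp}\chi$, and define
$$\varphi_z=E_ze^{-|t|^2/2},\qquad r=\int\theta(z)\rho(\varphi_z)\,dz,\qquad f=\chi r^{-1/2},\qquad\psi_z=f\varphi_z .$$
The substitution $z=y-\tau s$ shows that, near $\operatorname{supp}\chi$, the function $r$ has bounded derivatives and equals $r_0+O(\tau)$, where $r_0=a'|k|^4+c'>0$. By (10), $\|Z\psi_z\|\lesssim h$.

The next lemma compares a certificate with these wave packets. The unknown function $\delta$ cancels in the comparison. Put
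$$\omega=h^2\ \text{ if }a'=0,\qquad\omega=h^{5/4}\ \text{ otherwise}.$$

**Lemma 3** *Let $U$ be a certificate satisfying (4). For every real $\chi\in C_c^\infty(\Omega_*)$,*
$$\|Z(\chi U)\|^2+\int\theta(z)Q(\psi_z)\,dz\lesssim\omega,\qquad\|\chi^2(r_0|U|^2-1)\|_1\lesssim\sqrt h .$$

*Proof* For a real smooth $g$,
$$\rho(gu)=g^2\rho(u)+a'hg\nabla g\cdot j(u)+O(a'h^2)\sum_{i\le2}|h^i\nabla^iu|^2,\qquad j(u)=4\operatorname{Re}\big(M(u)\,h\nabla\bar u\big).$$
The leading term of $M(\varphi_z)h\nabla\bar\varphi_z$ is imaginary, so $\int\theta|j(\varphi_z)|dz\lesssim\tau$. Hence $\int\theta\rho(\psi_z)dz=\chi^2+O(a'h^{3/2})$, and (8) gives
$$\int\theta Q(\psi_z)\,dz=\int\delta\chi^2+O(h^2+a'h^{3/2}).$$
On the other hand, $Q(\chi U)=O(h^2)$ by (7), so (8) gives
$$\int a(x^\sharp)|Z(\chi U)|^2+\int\delta\chi^2\rho(U)=O\big(h^2+a'h\|\chi j(U)\|_1\big).$$
On $\operatorname{supp}\chi$ the function $x^\sharp$ stays away from $x_\pm$, so (4) implies $\delta(\rho(U)-1)\gtrsim|\rho(U)-1|$. Adding the two identities yields
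$$\|Z(\chi U)\|^2+\|\chi^2(\rho(U)-1)\|_1+\int\theta Q(\psi_z)\,dz\lesssim h^2+a'h^{3/2}+a'h\|\chi j(U)\|_1 .\tag{11}$$
All three terms on the left are non-negative. This proves the lemma if $a'=0$.

In general, the right side of (11) is $O(h)$ for every $\chi$. Let $v=\chi U$ and $v_2=he_2\cdot\nabla v$. As in (5), the cross term between $(h^2\Delta+n)v$ and $hb\cdot\nabla v$ is $O(h)$. Therefore
$$\|(h^2\Delta+n_0)v\|+\|v_2\|\lesssim\tau .$$
Moreover $(h^2\Delta+n_0)v_2=he_2\cdot\nabla[(h^2\Delta+n_0)v]+O_{L^2}(h)$. Pairing this with $v_2$ gives $\|h\nabla v_2\|\lesssim\tau$. We now know the trace of $h^2\nabla^2v$ and its action on $e_2$, so
$$h^2\nabla^2v=-(k\otimes k)v+O_{L^2}(\tau).$$
Since $\chi$ is arbitrary, the following hold in $L^1_{\rm loc}(\Omega_*)$:
$$\rho(U)=r_0|U|^2+O(\tau),\qquad j(U)=-2\big[(1-\nu)k\otimes k+\nu|k|^2I\big]h\nabla|U|^2+O(\tau).$$
The first relation and (11) give the second assertion of the lemma. Thus $g=\chi^2(|U|^2-1/r_0)$ has $\|g\|_1\lesssim\tau$, while $\|h^2\nabla^2g\|_1\lesssim1$ by (4). The interpolation inequality $\|\nabla g\|_1^2\lesssim\|g\|_1\|\nabla^2g\|_1$ gives $\|h\nabla g\|_1\lesssim h^{1/4}$. Hence $j(U)=O(h^{1/4})$ in $L^1_{\rm loc}(\Omega_*)$, and (11) gives the first assertion. $\square$

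### 3.3 The main theorem

**Theorem 1** *Assume (2) and $\Omega_*\ne\emptyset$. There is $h_0>0$ such that, for $h<h_0$, every solution $x$ of (1) satisfies*
$$\operatorname{mult}(\lambda_1(x))\ge\frac1{4000}\log\frac1h .$$
*The same bound holds for the number of components of every certificate.*

*Proof* By Lemma 2 it suffices to consider a certificate $U$ with $p$ components that satisfies (4). Let $R=h^{-1/12}$, so that $\tau=R^{-6}$.

*Step 1: choice of a window.* A fixed closed disc in $\Omega_*$ contains $\gtrsim(\tau R)^{-2}$ disjoint discs of radius $2\tau R$. By (4) and Lemma 3, one of them, with centre $z$, satisfies
$$\int_{|s|<2R}\Big(|U|^2+|\tau\nabla_sU|^2+h^{-5/4}|ZU|^2+h^{-1/2}\big|r_0|U|^2-1\big|\Big)ds\lesssim R^2 .$$
In the rest of the proof, norms and derivatives refer to $s$. The real function $v=r_0(z)^{1/2}\kappa(s/R)U$ satisfies
$$\|v\|+\|\tau\nabla v\|\lesssim R,\qquad\|Zv\|\lesssim\tau,\qquad\big\||v|^2-\kappa(s/R)^2\big\|_1\lesssim1 .\tag{12}$$

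*Step 2: separation of the wave vectors $\pm k$.* Let $\zeta_i=\partial_{y_i}\zeta$ and
$$Z_1=\zeta(z,\tau D)+\tau\sum_is_i\zeta_i(z,\tau D).$$
Taylor expansion of $b$ and $n$ gives $\|(Z-Z_1)v\|\lesssim\tau^2R^3\le\tau$. Hence $\|Z_1v\|\lesssim\tau$ and $\|\zeta(z,\tau D)v\|\lesssim\tau R^2=R^{-4}$.

Let $X=\kappa(R^4(\tau D-k))$ and $v_+=Xv$. Since $|\zeta|\gtrsim R^{-4}$ at distance at least $R^{-4}$ from $\pm k$,
$$\|v-v_+-\bar v_+\|\lesssim1 .\tag{13}$$

*Step 3: reduction to $\mathcal F$.* The commutators $[s_i,X]$ have norm $\lesssim\tau R^4=R^{-2}$, so $\|Z_1v_+\|\lesssim\tau$. In $Z_1v_+$ we make two replacements.

- Replacing $\zeta(z,\tau D)$ by $-w\cdot(\tau D-k)$ costs $O(R^{-8}R)$.
- Replacing $\zeta_i(z,\tau D)$ by $\zeta_i(z,k)=w\cdot\partial_ik$ costs $O(\tau(R^{-4}R^2+\tau R))$. Indeed, the multiplier $(\zeta_i(z,\tau D)-\zeta_i(z,k))X$ has norm $O(R^{-4})$, and its commutator with $s_i$ has norm $O(\tau)$.

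Both errors are $O(\tau)$. By (9), $\|A(e^{-i\Phi}v_+)\|\lesssim1$. Hence there is $F\in\mathcal F^p$ with
$$\|F-\sqrt2e^{-i\Phi}v_+\|\lesssim1 .\tag{14}$$

*Step 4: the density of $F$.* By (12) and (13),
$$2|v_+|^2+2\operatorname{Re}(v_+\cdot v_+)=\kappa(s/R)^2+O_{L^1}(R).$$
Apply $\kappa(R^4\tau D/4)$, a convolution of width $R^{-2}$ that is uniformly bounded on $L^1$. It leaves $|v_+|^2$ unchanged. It annihilates the second term, whose frequencies are near $\pm2k/\tau$. It changes $\kappa(s/R)^2$ by at most $O_{L^1}(R)$. Together with (14), this gives
$$\big\||F|^2-\kappa(s/R)^2\big\|_1\lesssim R .$$
The linear map $s\mapsto t$ and its inverse are bounded. So Lemma 1 applies with a radius comparable to $R$, and gives $p\ge\frac1{3600}\log(1/h)-O(1)$. $\square$

**Remark** The hypothesis $\Omega_*\ne\emptyset$ involves only $N$ and its first derivatives at one point, and it survives small smooth perturbations of the data. No attempt has been made to optimize the constant.

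## 4 The discretized case

Let $H_l\subset H^2_0(\Omega)$ be finite-dimensional spaces with $\operatorname{dist}(u,H_l)\to0$ for every $u\in H_0^2(\Omega)$. Let $\mathcal X_l$ consist of the designs in $\mathcal X$ that are constant on the elements of a partition of $\Omega$, whose diameters tend to zero as $l\to\infty$. Restricting (1) to $H_l$ and $\mathcal X_l$ gives a matrix problem with lower bounds, upper bounds and a volume constraint.

**Theorem 2** *Assume (2) and $\Omega_*\ne\emptyset$, and fix $h<h_0$. For all sufficiently large $l$, the maximum eigenvalue at every solution of the discretized problem has multiplicity at least $\frac1{4000}\log(1/h)$.*

*Proof* Suppose that along a subsequence there are solutions $x_l$, with load factors $\mu_l$, whose multiplicity is a fixed number $p$ below the bound. The argument in Lemma 2 gives discrete certificates $U_l\in H_l^p$. We scale them so that $K_{x_l}(U_l)=\mu_lG(U_l)=1$.

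The numbers $\mu_l$ are bounded above and away from zero. We may therefore assume that $\mu_l\to\mu$, that $x_l\to x$ weakly-$*$, and that $U_l\to U$ weakly in $H_0^2$. Since $G$ is compact, $\mu G(U)=1$. Testing with strongly convergent sequences gives $K_x-\mu G\ge0$.

For $\tilde x\in\mathcal X$, let $\tilde x_l\in\mathcal X_l$ be its elementwise average. Then $K_{\tilde x_l}(U_l)\le1$, and $\tilde x_l\to\tilde x$ boundedly and in $L^1$. By lower semi-continuity,
$$K_{\tilde x}(U)\le\mu G(U)\quad\text{for all }\tilde x\in\mathcal X.$$
Thus $\lambda_1(\tilde x)\ge1/\mu\ge\lambda_1(x)$, so $x$ solves (1). The choice $\tilde x=x$ shows that the components of $U$ lie in $\ker Q$, and (3) follows. So $U$ is a certificate with $p$ components, contradicting Theorem 1. $\square$

## 5 The number of nearly critical modes

For a solution $x$ of (1) and a tolerance $\varepsilon=\varepsilon(h)\in(0,\frac12)$, let $\mathcal S$ be the span of the eigenfunctions with $\lambda_i(x)\ge(1-\varepsilon)\lambda_1(x)$. Let $P$ be the $L^2$-orthogonal projection onto $\mathcal S$. Its kernel on the diagonal, $P(y,y)$, is the spatial density of these modes and has integral $\dim\mathcal S$.

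**Theorem 3** *Assume (2) and $\varepsilon/\omega\to\infty$ as $h\to0$, where $\omega=h^2$ if $a$ is constant and $\omega=h^{5/4}$ otherwise.*

*(a) For every open $O\subset\Omega_*$ we have $\liminf\pi h\int_OP(y,y)\,dy\ge\int_O|\operatorname{curl}k|$. In particular,*
$$\liminf_{h\to0}\ \pi h\,\#\{i\mid\lambda_i(x)\ge(1-\varepsilon)\lambda_1(x)\}\ \ge\int_{\Omega_*}|\operatorname{curl}k| .$$

*(b) If in addition $a$ is constant and $\varepsilon/h\to0$, then for every real $\chi\in C_c^\infty(\Omega_*)$,*
$$\lim_{h\to0}\ \pi h\int\chi^2P(y,y)\,dy=\int\chi^2|\operatorname{curl}k| .$$

*Proof of (a)* On the $K_x$-orthogonal complement of $\mathcal S$ we have $Q\ge\varepsilon K_x$. Hence $\|(1-P)u\|^2\lesssim Q(u)/\varepsilon$ for every $u\in H_0^2$.

Take $\chi\in C_c^\infty(O)$ such that $f_0=\lim f$ satisfies $0\le f_0\le1$, and let
$$\Gamma u=\frac1{2\pi h}\int\theta(z)B(z)\big(\langle u,\psi_z\rangle\psi_z+\langle u,\bar\psi_z\rangle\bar\psi_z\big)dz .$$
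Lemma 3 gives $\operatorname{tr}((1-P)\Gamma)\lesssim\omega/(\varepsilon h)=o(1/h)$.

For $z'=z+\tau s$ with $s$ fixed, a Gaussian integration gives $|\langle\psi_z,\psi_{z'}\rangle|^2\to f_0(z)^4e^{-|t|^2}$. The Riemann–Lebesgue lemma gives $\langle\psi_z,\bar\psi_{z'}\rangle\to0$. Both products are dominated by a Gaussian in $s$, and $\int e^{-|t|^2}ds=2\pi/B$. Therefore
$$\pi h\operatorname{tr}(P\Gamma)\to\int f_0^2B,\qquad\pi h\operatorname{tr}\Gamma^2\to\int f_0^4B\le\int f_0^2B .$$
Since $\Gamma=1_O\Gamma1_O$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}P\Gamma)^2\le\operatorname{tr}(1_OP1_O)\operatorname{tr}\Gamma^2 .$$
Thus $\liminf\pi h\int_OP(y,y)\,dy\ge\int f_0^2B$. Now let $f_0$ increase to $1_O$. $\square$

*Proof of (b)* The lower bound follows from (a), applied to the sets $\{\chi^2>\gamma\}$, and Fatou's lemma. For the upper bound we rescale $x$ so that $c'=1$.

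*Step 1: a commutator estimate.* For $v\in\mathcal S$ we have $K_x(v)\le2G(v)\lesssim\|v\|\|v\|_h$. Hence $\|v\|_h\lesssim\|v\|$, and so $\dim\mathcal S\lesssim h^{-2}$ by comparison with the Dirichlet Laplacian. Also $|Q(u,v)|\lesssim\varepsilon\|u\|_h\|v\|$ for all $u$. For a smooth $m$ with $|m|\lesssim1$, formula (7) applied to the real and imaginary parts of $m$ now gives
$$Q(\bar mv)\lesssim(\varepsilon+[m]^2)\|v\|^2 .$$

Let $H=ah^4\Delta^2+2h^2\operatorname{div}(N\nabla\,\cdot\,)+c(x^\sharp)$, so that $Q$ is the form of $H+\delta$. By (5), $H-aZ^*Z$ is $h^2$ times a second-order operator in $h\nabla$ with bounded smooth coefficients. So (10) gives
$$H(fE_zF)=ha|\alpha_z|^2fE_zA^*AF+O_{L^2}(h^{3/2}),\tag{15}$$
and in particular $\|H\psi_z\|\lesssim h^{3/2}$. Since $\delta$ commutes with $m$,
$$\langle H(m\psi_z)-mH\psi_z,v\rangle=Q(m\psi_z,v)-Q(\psi_z,\bar mv).$$
The Cauchy–Schwarz inequality for $Q$ then yields
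$$\|PH(m\psi_z)\|\lesssim\varepsilon(1+[m])+Q(\psi_z)^{1/2}(\varepsilon^{1/2}+[m])+h^{3/2}.\tag{16}$$

*Step 2: decomposition in phase space.* Let
$$g_z=\kappa(h^{1/4}s)f|\varphi_z|,\qquad\psi_{z,\xi}=g_ze^{i\xi\cdot(y-z)/h}.$$
We have $\int\theta g_z^2dz=(1+o(1))\chi^2$ and $\int\theta|s|^2g_z^2dz\lesssim\chi^2$. By Plancherel's theorem,
$$T:=\iint\theta(z)\|P\psi_{z,\xi}\|^2\frac{dz\,d\xi}{(2\pi h)^2}=(1+o(1))\int\chi^2P(y,y)\,dy .$$
The same integral with $s_i\psi_{z,\xi}$ in place of $\psi_{z,\xi}$ is $\lesssim T$.

Since $\int\theta\|h\nabla(g_zv)\|^2dz\lesssim\|v\|^2$ on $\mathcal S$, the region $|\xi|>1/h$ contributes $\lesssim h^2\dim\mathcal S\lesssim1$ to $T$. As $P$ and $g_z$ are real, the integrand is even in $\xi$. We may therefore restrict to $|\xi|\le1/h$ and $\xi\cdot k(z)\ge0$, and double the result. Put $d=|\xi-k(z)|$ and fix $L\ge1$.

*Step 3: the region $d\ge L\tau$.* The principal symbol $q=a|\zeta|^2$ of $H$ satisfies $q\gtrsim d^2(1+d^2)$ and $|\nabla_{y,\xi}q|\lesssim d(1+d^2)$. Taylor expansion gives
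$$H\psi_{z,\xi}=q(z,\xi)\psi_{z,\xi}+\tau(q_1\cdot s)\psi_{z,\xi}+O_{L^2}(h(1+d^3)),$$
where $q_1=q_1(z,\xi)\in\mathbb C^2$ and $|q_1|\lesssim d(1+d^2)$. Furthermore $\psi_{z,\xi}=m\psi_z$ with $|m|\le1$ and $[m]\lesssim h^{1/4}+d+d^2$. We apply $P$, use (16) and divide by $q$:
$$\|P\psi_{z,\xi}\|\lesssim\frac\tau d\sum_i\|P(s_i\psi_{z,\xi})\|+\frac h{d^2}+\frac hd+Q(\psi_z)^{1/2}\Big(\frac{h^{1/4}}{d^2}+\frac1d\Big).$$
Now square and integrate, using $\int\theta Q(\psi_z)dz\lesssim h^2$. This region contributes at most $CL^{-2}(T+1/h)+o(1/h)$ to $T$, with $C$ independent of $L$.

*Step 4: the region $d<L\tau$.* By Lemma 3, every sequence $h\to0$ has a subsequence along which $Q(\psi_z)/h\to0$ for almost every $z$ with $\theta(z)>0$. Fix such a $z$, and let $\xi=k+\tau\eta$ with $\eta$ fixed. Then
$$\psi_{z,\xi}=fE_zF_\eta+o_{L^2}(1),\qquad F_\eta=e^{i\eta\cdot s-i\Sigma s\cdot s/2-|t|^2/2}.$$
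Write $F_\eta=\Pi F_\eta+A^*AF_1+F_2$ with $F_1\in C_c^\infty$ and $\|F_2\|$ arbitrarily small. The multiplier $m=F_1e^{|t|^2/2}$ has $[m]\lesssim\tau$. So (15), (16) and $\varepsilon=o(h)$ give $\|P(fE_zA^*AF_1)\|\to0$. Hence
$$\limsup\|P\psi_{z,k+\tau\eta}\|^2\le\chi(z)^2\|\Pi F_\eta\|^2/\pi .$$
The map $s\mapsto t$ has determinant $B/2$, the kernel of $\Pi$ has diagonal $1/\pi$, and $\|F_\eta\|^2=\pi$. Plancherel's theorem therefore gives
$$(2\pi)^{-2}\int\|\Pi F_\eta\|^2d\eta=B/2 .$$
Since $\|P\psi_{z,\xi}\|$ is bounded, Fatou's lemma shows that this region contributes at most $(2\pi h)^{-1}(\int\chi^2B+o(1))$ before doubling.

Altogether,
$$hT\le\frac1\pi\int\chi^2B+CL^{-2}(hT+1)+o(1).$$
For large $L$ the term $hT$ on the right can be absorbed. Letting $h\to0$ and then $L\to\infty$ completes the proof. $\square$

## 6 Discussion

For the plates considered here, Theorems 1 and 2 address the three questions of Thore (2016). They concern every optimal design, they treat the generalized eigenvalue problem directly, and they allow upper bounds subject to (2). Their hypotheses can be checked before the problem is solved. They also apply when there are more degrees of freedom than design variables, in which case the dimension count gives no information.

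The constant in Theorem 3 has a mechanical meaning. For a smooth subdomain $O$ with $\bar O\subset\Omega_*$, Stokes' theorem gives
$$\frac1{\pi h}\int_OB=\frac1{\pi h}\oint_{\partial O}k\cdot dy .$$
This is the number of half-waves by which the preferred pattern fails to close around $\partial O$. To leading order, the optimal structure has at least one nearly critical mode in $O$ for each of them, and exactly one in the setting of Theorem 3(b).

As an example, take the rectangle $(0,L)\times(-1,1)$ in pure in-plane bending, $N=\operatorname{diag}(y_2,0)$. Let $a=1$, $c=x$ and $0<x_-<1<x_+$, with $V$ as in (2). Then $k=\pm(\sqrt{y_2},0)$ on $\Omega_*=\{y_2>\sqrt{x_-}\}$, so the optimal multiplicity tends to infinity. At least $(L(1-x_-^{1/4})-o(1))/(\pi h)$ buckling loads lie within any relative tolerance $\varepsilon\gg h^2$ of the critical one.

Slenderness alone does not produce this effect. For a square cell with periodic boundary conditions and $N=\operatorname{diag}(1,0)$, the field $k$ is constant. Averaging over translations shows that the uniform design is optimal, and Fourier series show that its multiplicity is at most four for every $h$.

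## 7 Future work

Three questions remain open.

(i) What is the true order of the exact multiplicity? Theorem 1 is a lower bound with a small constant, and Theorem 3 does not decide how many of the nearly critical loads coincide exactly.

(ii) Is the count in Theorem 3(a) exact for the whole plate? The matching upper bound has been proved only inside $\Omega_*$ and only for fixed bending stiffness. The edges and the points with $\sigma_1=\sigma_2$ or $\operatorname{curl}k=0$ need a separate analysis.

(iii) Do the results extend to a prestress that depends on the design, and to the non-convex stiffness laws of solid plates and penalized topology optimization?
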